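\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hp}{\mathbb{H}}
\newcommand{\Lor}{\mathrm{Lor}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\gs}{g_{\mathrm{syn}}}
\newcommand{\sj}{s_{\mathrm{jump}}}
\newcommand{\wj}{w_{\mathrm{jump}}}

\title{Exact mean-field models for spiking networks with neuron-specific adaptation and conjugate Cauchy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spike frequency adaptation is driven by a neuron's own spikes, and this has kept it outside the exact mean-field theory of quadratic integrate-and-fire networks. Existing low-dimensional models either rest on an approximate closure or replace the neuron's spike train by the population rate or by its input.
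We show that an exact reduction exists for a class of noisy adapting neurons. Each neuron carries an exponential filter of its own spike train and another of its own voltage. These two variables set a bounded adaptation current and a bounded, uniformly positive intensity of Cauchy noise.
We prove that if the current and the intensity satisfy the Cauchy--Riemann equations, then an all-to-all network with Lorentzian heterogeneity is described in the thermodynamic limit by five ordinary differential equations. No small parameter or separation of time scales is needed.
The description is exact for Lorentzian initial voltages and a common initial adaptation state. Under a prescribed bounded input, it attracts all other initial data.
Conversely, among these noisy neurons, a Lorentzian ansatz closed on the mean adaptation variables can be exact only if the Cauchy--Riemann equations hold.
The exact models include a noisy, saturating version of the Izhikevich neuron, for which we prove a Hopf bifurcation to slow collective oscillations. They do not include the noiseless Izhikevich neuron, since the criterion bounds the noise from below by the gain of the adaptation.
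\end{abstract}

\section{INTRODUCTION}

An exact mean-field model turns a question about a large spiking network into a question about a few differential equations. The principal example is the network of quadratic integrate-and-fire (QIF) neurons with Lorentzian heterogeneity. Its voltages keep a Lorentzian distribution, whose width and centre give the firing rate and the mean membrane potential \cite{MPR,LBS,OA}. The same holds when the neurons receive independent Cauchy noise \cite{Tanaka,TP,PCP,CM}. However, the QIF neuron has one state variable and no memory of its earlier spikes. It cannot adapt, and adaptation is one of the main sources of slow population rhythms.

Chen and Campbell \cite{CC} sought an exact model for networks of Izhikevich neurons \cite{Izh}, in which a recovery variable is driven by the voltage and the spikes of its own neuron. They combined the Lorentzian ansatz with the first-order moment closure of \cite{NC} and obtained four equations that agree well with simulations. Related models appear in \cite{Gast,Ferrara,Guerreiro}. Two steps in this derivation are approximations. The closure ignores the correlation between voltage and adaptation. The residue evaluation then treats the mean adaptation at a given intrinsic current as an analytic function of that current, although a real function with a bounded analytic continuation to a half-plane is constant. The equations therefore describe a network whose neurons share one adaptation variable, and they can depart from simulations with individual adaptation \cite{Byrne,PCM}.

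The closest exact result is due to Pietras, Clusella and Montbri\'o \cite{PCM}. Their adaptation variable differs from neuron to neuron, but it is driven by the input and is independent of the neuron's voltage and spikes. The two-phase neuron of Cestnik \cite{Cestnik} is also exactly reducible, and it too is equivalent to a one-dimensional QIF neuron. The extension of the theory to QIF neurons with additional dynamic variables is singled out as a challenge in \cite{PCM}. We know of no exact finite-dimensional reduction of a QIF network in which a neuron's own spikes feed back on it through an adaptation current.

Here we construct such reductions. We keep the two ingredients of the Izhikevich recovery variable, a filtered spike train $n$ and a filtered voltage $q$. We let them determine a bounded adaptation current $A(n,q)$ and a bounded, uniformly positive intensity $\Gamma(n,q)$ of Cauchy noise. Under mild regularity assumptions, we prove that a mean-field model of the type proposed in \cite{CC} is exact if and only if
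\begin{equation}\label{CR}
\frac{\partial A}{\partial n}=\pi\frac{\partial\Gamma}{\partial q},
\qquad
\frac{\partial\Gamma}{\partial n}=-\pi\frac{\partial A}{\partial q}.
\end{equation}
These are the Cauchy--Riemann equations for $-A+i\Gamma$ as a function of $n-iq/\pi$. They have an infinite-dimensional family of admissible solutions, and they place no condition on the adaptation time constant or on the coupling strength.

The mechanism has two parts. First, the voltage has a simple pole at a spike. Integrating around the pole adds $i\pi$ to the principal value of $\int v\,dt$, so counting spikes is the harmonic conjugate of integrating the voltage. The jump of $n$ is thus compatible with analyticity in $n-iq/\pi$. Second, an analytic current has an imaginary part, which a real neuron cannot receive. But Cauchy noise acts on analytic observables exactly as an imaginary current does. This second fact underlies \cite{Tanaka,TP,PCP,CM} and reflects the classical link between the Cauchy process and planar Brownian motion \cite{Spitzer}. What is new is its use together with the first fact, with an intensity controlled by the neuron's own history.

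Section~\ref{sec:model} defines the network. Section~\ref{sec:red} derives the mean-field system (Theorem~\ref{thm:main}), shows that \eqref{CR} is necessary (Theorem~\ref{thm:conv}), and treats arbitrary initial data (Theorem~\ref{thm:attr}). Section~\ref{sec:bif} studies a saturating Izhikevich network, and section~\ref{sec:ext} covers several time scales and populations. Section~\ref{sec:disc} reviews the assumptions, including the amount of noise that exactness requires.

\section{THE NETWORK SYSTEM}\label{sec:model}

For $k=1,\dots,N$, consider
\begin{subequations}\label{net}
\begin{align}
dv_k&=\big[v_k(v_k-\alpha)-A(n_k,q_k)+\eta_k+I(t)+\gs s\,(e_r-v_k)\big]dt+\Gamma(n_k,q_k)\,dL_k,\label{netv}\\
dn_k&=-an_k\,dt+dS_k,\\
dq_k&=(-aq_k+v_k)\,dt,\\
ds&=-\frac{s}{\tau_s}\,dt+\frac{\sj}{N}\sum_{k=1}^N dS_k .\label{nets}
\end{align}
\end{subequations}
A neuron spikes when $v_k$ reaches $+\infty$, and it restarts from $-\infty$. The process $S_k$ counts its spikes. The integral of $v_k$ across a spike is a principal value, as in the limit $v_{\mathrm{peak}}=-v_{\mathrm{reset}}\to\infty$ of \cite{CC}. The $L_k$ are independent standard Cauchy processes, with L\'evy measure $dz/(\pi z^2)$.

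We take $a,\tau_s>0$, $\ \gs,\sj,s(0)\ge0$, $\ \alpha,e_r\in\R$ and $n_k(0)>0$. The external current $I$ is measurable and locally bounded. The following assumption is in force throughout.
\begin{itemize}
\item[(H)] The functions $A$ and $\Gamma$ are bounded and $C^1$ on $\{n>0\}$, the quantity $(1+n+|q|)(|\nabla A|+|\nabla\Gamma|)$ is bounded, and $\Gamma\ge\gamma$ for a constant $\gamma>0$.
\end{itemize}
The network of \cite{CC} also has the form \eqref{net}, with $\Gamma=0$ and $A=w=\wj n+abq$. Indeed, this $w$ obeys $w'=a(bv-w)$ and increases by $\wj$ at each spike. That choice satisfies neither (H) nor, unless $w\equiv0$, condition \eqref{CR}.

We write
\[
Q=n-\frac{iq}{\pi},\qquad G(Q)=-A(n,q)+i\Gamma(n,q).
\]
Condition \eqref{CR} reads $\partial_nG=i\pi\,\partial_qG$. It says that $G$ is holomorphic on $\{\re Q>0\}$.

To define the passage through a spike, fix one neuron, drop its index, and put
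\[
c=\alpha+\gs s,\qquad J=I+\gs s\,e_r,\qquad Z(t)=\int_0^t(-A\,du+\Gamma\,dL).
\]
We set $v=y/x$, where
\begin{equation}\label{lin}
dx=-y\,dt,\qquad dy=\big[-cy+(\eta+J)x\big]dt+x\,dZ,\qquad (x,y)(0)=(1,v(0)).
\end{equation}
This gives \eqref{netv} wherever $x\ne0$. The spikes are the zeros of $x$, and the principal value of $\int_0^tv\,du$ is $-\log|x(t)|$. The adaptation variables are then given by
\begin{equation}\label{Lam}
\Lambda=S+\frac i\pi\log|x|,\qquad
Q(t)=e^{-at}Q(0)+\Lambda(t)-a\int_0^te^{-a(t-u)}\Lambda(u)\,du .
\end{equation}
Between spikes, $\Lambda'=-iv/\pi$ and $Q'=-aQ-iv/\pi$.

A \emph{solution} is an adapted process satisfying these relations on some filtered probability space carrying the Cauchy processes. The initial data and the $\eta_k$ are $\mathcal F_0$-measurable. The values assigned to $A$ and $\Gamma$ at the spike times do not matter. We call a neuron \emph{driven} if $s\ge0$ is a prescribed, deterministic, locally bounded function.

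The next lemma is proved in Appendix~\ref{app:path}. Logarithms on the closed upper half-plane $\overline\Hp$ have imaginary part in $[0,\pi]$.

\begin{lemma}\label{lem:path}
Let $Z$ be right-continuous with left limits, with $Z(0)=0$, and let $c,J$ be locally bounded.
\begin{itemize}
\item[(a)] System \eqref{lin} has a unique solution, with finitely many spikes in bounded time. At a spike, $v$ passes from $+\infty$ to $-\infty$, and the quantities
\[
\xi=-1/v,\qquad Q-\tfrac i\pi\log\xi,\qquad \Lambda-\tfrac i\pi\log\xi
\]
have finite two-sided limits.
\item[(b)] Suppose that, along a sequence, $\eta$ and $v(0)$ converge, $c$ and $J$ converge in $L^1_{\mathrm{loc}}$, and $Z$ converges in the Skorokhod topology. Then $S$ and $Q$ converge locally uniformly away from the limiting spike times. At any other time where the limiting $Z$ is continuous, $v$ converges too.
\end{itemize}
\end{lemma}

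\section{MEAN-FIELD REDUCTION}\label{sec:red}

Instead of seeking the joint density of $(v,n,q)$, we follow the expectations of observables that are analytic in $v$ and $Q$. These evolve by a closed system, and they determine the voltage distribution, the firing rate and the mean adaptation current.

\subsection{General description}

For $\zeta\in\overline\Hp$, let $\Lor(\zeta)$ be the Lorentzian law with centre $\re\zeta$ and half-width $\im\zeta$. It is a point mass if $\zeta$ is real. If $F$ is bounded on $\overline\Hp$ and holomorphic near it, the Poisson formula says that
\begin{equation}\label{poisson}
\int F\,d\Lor(\zeta)=F(\zeta).
\end{equation}
Take $\zeta=v+i\varepsilon$, subtract $F(v)$, divide by $\varepsilon$ and let $\varepsilon\to0$. This gives
\begin{equation}\label{gen}
\mathrm{P.V.}\int_\R\big[F(v+z)-F(v)\big]\frac{dz}{\pi z^2}=iF'(v).
\end{equation}
Both identities also hold for $F(v)=\log(v+i\kappa)$ with $\kappa>0$. For all such $F$, the voltage contributes
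\begin{equation}\label{drift}
\big[v^2-cv+\eta+J+G(Q)\big]F'(v)
\end{equation}
to the drift in It\^o's formula. Here and below, the drift includes the compensator of the jumps.

\begin{lemma}\label{lem:ito}
Let $Y$ be a bounded adapted process on $[0,T]$ that is continuous at the spike times. If It\^o's formula gives it a bounded drift $d(t)$ between spikes, then $Y-\int d\,dt$ is a martingale.
\end{lemma}

\begin{proof}
Let $t_0=0$ and let $t_1<t_2<\cdots$ be the spike times. Let $\sigma_j$ and $\rho_j$ be the first times from $t_j$ on at which $v\ge-R$ and $v\ge R$, respectively. On $[\sigma_j\wedge T,\rho_j\wedge T]$ the increments of $Y-\int d\,dt$ form a bounded local martingale, hence a martingale. As $R\to\infty$ we have $\sigma_j\downarrow t_j$ and $\rho_j\uparrow t_{j+1}$. Continuity at the spikes and bounded convergence give the same property on $[t_j\wedge T,t_{j+1}\wedge T]$. The sums over $j$ telescope and are uniformly bounded, which proves the claim.
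\end{proof}

We need two moment bounds. Put $\kappa=\sqrt{1+|\eta|}$. This has finite moments of all orders below $2$ when $\eta$ is Lorentzian.

\begin{lemma}\label{lem:mom}
\begin{itemize}
\item[(a)] For any adapted $s\ge0$, we have $\E[(S(t+T)-S(t))^2\mid\mathcal F_0]\le C\kappa^2$. The constant depends on $T$, on the parameters and on a bound for $|I|$ on $[t,t+T]$, but not on $s$ or $N$.
\item[(b)] For a driven neuron, $\Theta=\log(v+i\kappa)-i\pi\Lambda$ has drift
\begin{equation}\label{theta}
\frac{-(c+i\kappa)v+\eta+J+G(Q)}{v+i\kappa},
\end{equation}
its martingale part is square integrable, and $\E[\,|\Theta(t)-\Theta(0)|\mid\mathcal F_0]\le C_T\kappa$ for $t\le T$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\phi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The process $S+\phi((v-e_r)/\kappa)$ is constant near each spike. The derivative of $\phi$ contributes only when $e_r\le v\le e_r+\kappa$, and there the synaptic current is nonpositive. Hence the drift is at most $C\kappa$. The martingale part $M$ has predictable quadratic variation at most $C$ per unit time. The claim follows from
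\[
0\le S(t+T)-S(t)\le1+C\kappa T+M(t+T)-M(t).
\]

(b) The process $\Theta$ is a logarithm of $y+i\kappa x$ and is continuous at spikes, so the usual It\^o formula applies through them. Formula \eqref{drift} and $\Lambda'=-iv/\pi$ give \eqref{theta}, whose modulus is at most $C_T\kappa$. The rate of predictable quadratic variation is
\[
\Gamma\int_\R\Big|\log\Big(1+\frac z{v+i\kappa}\Big)\Big|^2\frac{dz}{\pi z^2}\le\frac{C}{|v+i\kappa|}\le C,
\]
as is seen by rescaling $z$ by $|v+i\kappa|$.
\end{proof}

\subsection{The neuron in complex form}

Assume \eqref{CR}. For prescribed $c,J$ and $\eta\in\overline\Hp$, consider the ordinary differential equations
\begin{equation}\label{cx}
\zeta'=\zeta^2-c\zeta+\eta+J+G(\hat Q),\qquad
\hat Q'=-a\hat Q-\frac{i\zeta}\pi,\qquad
\hat\Lambda'=-\frac{i\zeta}\pi
\end{equation}
on the set
\[
\mathcal D=\{\im\zeta\ge0,\ \re\hat Q>0,\ \re\hat\Lambda\ge0\}.
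\]
They contain no noise and no reset. Let $\Phi^\eta_{t,T}$ be their flow from time $t$ to time $T$. Part (b) below is the key step: the flow does not distinguish the state just before a spike from the state just after it.

\begin{lemma}\label{lem:flow}
\begin{itemize}
\item[(a)] For $T\ge t$, the flow $\Phi^\eta_{t,T}$ maps $\mathcal D$ into itself, and $\im\zeta(T)>0$ if $T>t$. It is holomorphic in the initial state and in $\eta$ near every point of $\mathcal D\times\overline\Hp$.
\item[(b)] Let $X=(v,Q,\Lambda)$ be a path of the driven neuron with a spike at $t_*<T$. Then $\Phi^\eta_{t,T}X(t)$ has a two-sided limit in $\mathcal D$ as $t\to t_*$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) As long as $\re\hat Q>0$, the coefficient $\mu=\eta+J+G(\hat Q)$ is bounded on bounded time intervals and $\im\mu\ge\gamma$. Write $\zeta=\hat y/\hat x$, with $\hat x'=-\hat y$ and $\hat y'=-c\hat y+\mu\hat x$. Then $W=\im(\hat y\overline{\hat x})=|\hat x|^2\im\zeta$ satisfies
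\begin{equation}\label{wr}
W'=-cW+|\hat x|^2\im\mu .
\end{equation}
So $We^{\int c}$ increases strictly from a nonnegative value, and $\im\zeta>0$ at later times. Since $|\hat x||\hat y|\ge W$ and $\hat y$ is bounded on bounded intervals, $\zeta$ cannot blow up. Moreover $(\re\hat Q)'\ge-a\re\hat Q$ and $(\re\hat\Lambda)'\ge0$. The solution is therefore global and stays in $\mathcal D$. The vector field is holomorphic on the open set $\{\re\hat Q>0\}$, which gives holomorphic dependence.

(b) In the variables $\hat\xi=-1/\zeta$ and $P=\hat Q-\frac i\pi\log\hat\xi$, the pole cancels:
\begin{equation}\label{reg}
\hat\xi'=1+c\hat\xi+\mu\hat\xi^2,\qquad
P'=-aP-\frac{ia}\pi\log\hat\xi-\frac i\pi(c+\mu\hat\xi).
\end{equation}
The variable $\hat\Lambda-\frac i\pi\log\hat\xi$ obeys the second equation with $a=0$ and is treated in the same way.

Start solutions from $X(t_j)$ at times $t_j\to t_*$, taken on either side of $t_*$. By Lemma~\ref{lem:path}(a), their initial values $(\hat\xi,P)$ tend to a point $(0,P_*)$ that does not depend on the sequence. There is a small $\delta>0$ such that $|\hat\xi'-1|\le1/2$ on $[t_j,t_*+\delta]$ for all large $j$. Thus $\re\hat\xi$ increases at speed at least $1/2$, and the functions $\log\hat\xi$ are uniformly integrable. Also, $\re\hat Q$ is bounded away from zero. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence converging to a solution of \eqref{reg} on $[t_*,t_*+\delta]$ that starts at $(0,P_*)$.

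We claim that there is only one such limit. Put $\tau=t-t_*$. Any two limits satisfy $|\hat\xi_{1,2}-\tau|\le\tau/2$, so
\[
|\log\hat\xi_1-\log\hat\xi_2|\le2|\hat\xi_1-\hat\xi_2|/\tau .
\]
Let
\[
D=\sup_{0<\tau\le\delta}\big(|\hat\xi_1-\hat\xi_2|/\tau+|P_1-P_2|\big)<\infty .
\]
Since $G$ is Lipschitz, $|\mu_1-\mu_2|\le CD$. Equations \eqref{reg} give $|\hat\xi_1'-\hat\xi_2'|\le C\tau D$ and $|P_1'-P_2'|\le CD$. Hence $D\le C\delta D$, and $D=0$ if $\delta$ is small.

The states at time $t_*+\delta$ therefore converge to a point of $\mathcal D$ that does not depend on the sequence. Apply the continuous map $\Phi^\eta_{t_*+\delta,T}$.
\end{proof}

\subsection{Lorentzian ansatz}

Call $f$ \emph{admissible} if it is bounded on $\mathcal D$ and holomorphic in a neighbourhood of $\mathcal D$.

\begin{proposition}\label{prop:dual}
Assume (H) and \eqref{CR}. For a driven neuron, every $T\ge0$ and every admissible $f$,
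\begin{equation}\label{dual}
\E\big[f(v(T),Q(T),\Lambda(T))\mid\mathcal F_0\big]=f\big(\Phi^\eta_{0,T}(v(0),Q(0),0)\big).
\end{equation}
In particular, $v(T)$ is Lorentzian given $\mathcal F_0$, and a spike at time $T$ has probability zero.
\end{proposition}

\begin{proof}
Suppose first that a spike at $T$ has probability zero. This excludes at most countably many $T$. Put $F(t,\cdot)=f\circ\Phi^\eta_{t,T}$. By Lemma~\ref{lem:flow}(a), it is admissible, with a bound independent of $t$. It is locally Lipschitz in $t$, and for almost every $t$ it satisfies
\begin{equation}\label{back}
\partial_tF+\big[\zeta^2-c\zeta+\eta+J+G(Q)\big]\partial_\zeta F
-\Big(aQ+\frac{i\zeta}\pi\Big)\partial_QF-\frac{i\zeta}\pi\,\partial_\Lambda F=0 .
\end{equation}

Consider $Y(t)=F(t,v(t),Q(t),\Lambda(t))$ between spikes. By \eqref{drift}, the voltage contributes the second term of \eqref{back}, at $\zeta=v$, to its drift. Because $F$ is holomorphic in $Q$ and $\Lambda$, these variables contribute the last two terms. So the drift vanishes. By Lemma~\ref{lem:flow}(b), $Y$ extends continuously through the spikes. Lemma~\ref{lem:ito} shows that $Y$ is a martingale, which is \eqref{dual}.

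Taking $f=e^{ip\zeta}$ with $p>0$ shows that the conditional law of $v(T)$ is $\Lor(\zeta(T))$. As a point of the circle $\R\cup\{\infty\}$, the voltage is right-continuous in time, and $\zeta$ is continuous. So this is the conditional law at every $T$. It has no atom at infinity, and hence no $T$ is exceptional.
\end{proof}

\subsection{Heterogeneity with Lorentzian distribution}

The right side of \eqref{dual} is bounded and holomorphic in $\eta$. This is the property that the residue evaluation requires.

\begin{proposition}\label{prop:het}
Assume (H) and \eqref{CR}. Let a driven neuron have independent $\eta\sim\Lor(\bar\eta+i\Delta)$ and $v(0)\sim\Lor(\zeta_0)$, with $\Delta\ge0$ and $\zeta_0\in\overline\Hp$, and let $Q(0)=Q_0$ be deterministic. Put $(\zeta,\hat Q,\hat\Lambda)(t)=\Phi^{\bar\eta+i\Delta}_{0,t}(\zeta_0,Q_0,0)$. Then
\begin{equation}\label{het}
v(t)\sim\Lor(\zeta(t)),\quad
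\E S(t)=\frac1\pi\int_0^t\im\zeta\,du,\quad
\E Q(t)=\hat Q(t),\quad
\E G(Q(t))=G(\hat Q(t)).
\end{equation}
For arbitrary initial data and $\eta$, the same identities hold conditionally on $\mathcal F_0$, with the solution $\Phi^\eta_{0,t}(v(0),Q(0),0)$.
\end{proposition}

\begin{proof}
Average \eqref{dual} using \eqref{poisson}, first in $v(0)$ and then in $\eta$. This gives $\E f(v,Q,\Lambda)=f(\zeta,\hat Q,\hat\Lambda)$ for admissible $f$. The choices $f=e^{ip\zeta}$ and $f=G(Q)$ give the first and last identities.

We have $|\log(v+i\kappa)|\le\pi+\log\kappa+\log|v+i|$, and $v(t)$ is Lorentzian. Lemma~\ref{lem:mom}(b) therefore shows that $\E|\Lambda(t)|$ is locally bounded. The function $\Lambda/(1+\varepsilon\Lambda)$ is admissible and has modulus at most $|\Lambda|$. Letting $\varepsilon\downarrow0$ gives $\E\Lambda=\hat\Lambda$. Its real part is the second identity, and \eqref{Lam} gives the third. The conditional statement follows by the same steps without the averaging.
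\end{proof}

Thus $r=\im\zeta/\pi$ is the firing rate, and $\av v=\re\zeta$ is the mean voltage in the principal value sense. The means $\av n$ and $\av q$ are ordinary expectations. Although $G$ is nonlinear, its mean equals its value at the means, so the first-order closure is an identity. Separating real and imaginary parts in \eqref{cx} and adding the synapse gives
\begin{subequations}\label{mf}
\begin{align}
r'&=\frac{\Delta+\Gamma(\av n,\av q)}\pi+2r\av v-(\alpha+\gs s)\,r,\\
\av v'&=\av v^2-\alpha\av v-\pi^2r^2-A(\av n,\av q)+\bar\eta+I+\gs s\,(e_r-\av v),\\
\av n'&=-a\av n+r,\\
\av q'&=-a\av q+\av v,\\
s'&=-s/\tau_s+\sj r .
\end{align}
\end{subequations}

\begin{theorem}\label{thm:main}
Assume (H) and \eqref{CR}. Let $\eta_k\sim\Lor(\bar\eta+i\Delta)$ and $v_k(0)\sim\Lor(v_0+i\pi r_0)$ all be independent, with $\Delta,r_0\ge0$. Let $n_k(0)=n_0>0$, $q_k(0)=q_0$ and $s(0)=s_0\ge0$.

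Then the network \eqref{net} has a solution for every $N$, and \eqref{mf} has a unique global solution starting at $(r_0,v_0,n_0,q_0,s_0)$. For any choice of network solutions, the following limits hold in probability as $N\to\infty$.
\begin{itemize}
\item[(a)] Uniformly on bounded time intervals, the synaptic variable converges to $s$, and
\[
\frac1N\sum_kS_k(t)\to\int_0^tr\,du,\qquad \frac1N\sum_kn_k(t)\to\av n(t).
\]
\item[(b)] At each time, the empirical distribution of the voltages converges weakly to $\Lor(\av v+i\pi r)$. The population averages of $A(n_k,q_k)$ and $\Gamma(n_k,q_k)$ converge to $A(\av n,\av q)$ and $\Gamma(\av n,\av q)$.
\end{itemize}
\end{theorem}

Proposition~\ref{prop:het} contains the reduction itself. The passage from the finite network to a driven neuron is a compactness argument, given in Appendix~\ref{app:limit}.

\subsection{Necessity of the Cauchy--Riemann condition}

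One might hope that another choice of closed equations would work for other pairs $(A,\Gamma)$. It does not, even for uncoupled identical neurons and short times.

\begin{theorem}\label{thm:conv}
Assume (H). Let $\gs=0$, and let $\eta$ and $I$ be constants. Suppose that there is a function $\mathcal V$ with the following property. For every $\zeta_0$ with $\im\zeta_0>0$ and every $Q_0$ with $\re Q_0>0$, some solution with $v(0)\sim\Lor(\zeta_0)$ and $Q(0)=Q_0$ satisfies
\[
v(t)\sim\Lor(\zeta(t)),\qquad \zeta'(t)=\mathcal V\big(\zeta(t),\E Q(t)\big)
\]
for all sufficiently small $t\ge0$. Then \eqref{CR} holds.
\end{theorem}

\begin{proof}
Put $h(v)=1/(v+i)$ and $p(v)=v^2-\alpha v+\eta+I$. Apply Lemma~\ref{lem:ito} to $h(v(t))$. The function $ph'$ is bounded and holomorphic, and $h'=-h^2$. So \eqref{poisson} and \eqref{drift} give
\[
\zeta'(t)=p(\zeta(t))+\frac{\E[G(Q(t))\,h(v(t))^2]}{h(\zeta(t))^2}.
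\]
The right side is continuous, because jumps and spikes at a fixed time have probability zero. At $t=0$ this identifies $\mathcal V(\zeta,Q)=p(\zeta)+G(Q)$ for all $\zeta$ and $Q$. For small $t$ it follows that
\begin{equation}\label{nec}
\E\big[(G(Q(t))-G(Q_0))\,h(v(t))^2\big]=\big(G(\E Q(t))-G(Q_0)\big)\,h(\zeta(t))^2 .
\end{equation}
We compare the derivatives of the two sides at $t=0$. Write $Q_0=n_0-iq_0/\pi$, and let $G_n,G_q$ be the partial derivatives of $G$ at $Q_0$.

The process inside the expectation on the left tends to zero at spikes. By (H), it and its drift are bounded. Lemma~\ref{lem:ito} and the identity $\E[v(0)h(v(0))^2]=\zeta_0h(\zeta_0)^2$ show that the left side has derivative
\[
\big[-an_0G_n+(\zeta_0-aq_0)G_q\big]h(\zeta_0)^2 .
\]

For the right side, Lemma~\ref{lem:mom}(b) gives $\E\Lambda=\frac i\pi[\E\Theta-\log(\zeta+i\kappa)]$. By \eqref{theta} and the formula for $\zeta'(0)$, its derivative at zero is $-i\zeta_0/\pi$. Hence $(\E Q)'(0)=-aQ_0-i\zeta_0/\pi$, and the right side of \eqref{nec} has derivative
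\[
\Big[\Big(\frac{\im\zeta_0}\pi-an_0\Big)G_n+(\re\zeta_0-aq_0)G_q\Big]h(\zeta_0)^2 .
\]
The two derivatives agree only if $G_n=i\pi G_q$. Since $Q_0$ was arbitrary, this is \eqref{CR}.
\end{proof}

\subsection{Arbitrary initial conditions}

We now drop the restriction on the initial data. They may be singular, and they may be correlated with the intrinsic current.

\begin{theorem}\label{thm:attr}
Assume (H) and \eqref{CR}. Consider a driven neuron with $I$ and $s$ bounded on $[0,\infty)$. Let $(\eta,v(0),n(0),q(0))$ have any joint law with $n(0)>0$ and $\eta\sim\Lor(\bar\eta+i\Delta)$. Take any solution of the first four equations of \eqref{mf}, with the same $I$ and $s$, that starts with $r\ge0$ and $\av n>0$.

Then, as $t\to\infty$, the total variation distance between the law of $v(t)$ and $\Lor(\av v+i\pi r)$ tends to zero, and
\[
\E A(n(t),q(t))-A(\av n,\av q)\to0,\qquad
\E[S(t+1)-S(t)]-\int_t^{t+1}r\,du\to0 .
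\]
\end{theorem}

\begin{proof}
Fix a real $\eta$. We first show that any two solutions $(\zeta,\hat Q)$ of \eqref{cx} approach each other exponentially, by the contraction argument of Earle and Hamilton \cite{EH}.

In the proof of Lemma~\ref{lem:flow}(a), normalize $|\hat x|^2+|\hat y|^2=1$ at the start of a unit time interval. On that interval, $\hat x$, $\hat x'=-\hat y$ and $\hat x''$ are bounded by a constant independent of the solution and of the interval. By compactness in $C^1$, the integral of $|\hat x|^2$ has a uniform positive lower bound. Equation \eqref{wr} then shows that, after one unit of time, $\zeta$ always lies in the closed disc
\[
B=\{\zeta:\ \im\zeta\ge\varepsilon_0(1+|\zeta|^2)\}
\]
for some $\varepsilon_0>0$. From then on, the distance from $\hat Q$ to the disc $B'=-iB/(\pi a)$ decays at least like $e^{-at}$.

Choose products of open discs $U_1\Subset U_2$, concentric with $B\times B'$ and containing it, with $\overline{U_2}\subset\{\im\zeta>0,\ \re\hat Q>0\}$. Solutions starting in $U_2$ are uniformly bounded during the first unit of time, again by \eqref{wr}. So there is a $T$ such that the flow over any interval of length $T$ maps $U_2$ into $U_1$.

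Give each product the maximum of the Poincar\'e distances of its factors. By the Schwarz--Pick lemma, a holomorphic map $U_2\to U_1$ does not increase distance. The inclusion $U_1\to U_2$ reduces it by a fixed factor less than one. Every solution eventually stays in $U_1$, and exponential convergence follows.

Now use the conditional form of Proposition~\ref{prop:het}. For each value of $\eta$, replace the solution starting at $(v(0),Q(0))$ by the one starting at the chosen mean-field initial state. The resulting changes in the conditional voltage law, mean current and mean spike count tend to zero. The first two are bounded, and the third is at most $C\kappa$ by Lemma~\ref{lem:mom}(a). Hence their expectations tend to zero. After the replacement, Proposition~\ref{prop:het} identifies the averages over $\eta$ with the mean-field quantities.
\end{proof}

\section{BIFURCATION ANALYSIS}\label{sec:bif}

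A natural solution of \eqref{CR} is obtained by letting the Izhikevich recovery current saturate. For $K>0$, put
\begin{equation}\label{sat}
G(Q)=i\gamma_0-\sigma\frac{KQ}{K+Q},\qquad \sigma=\wj+i\pi ab .
\end{equation}
The fraction maps the right half-plane onto the disc with diameter $[0,K]$. So (H) holds if $\gamma_0>K(|\sigma|+\im\sigma)/2$. For $|Q|\ll K$,
\[
A=\wj n+abq+O(|\sigma||Q|^2/K),
\]
and the leading term is the recovery variable of \cite{CC}. When $b=0$ and $\wj>0$, the current increases with $n$ wherever $|q|<\pi(K+n)$. On the line $q=0$ it has the Michaelis--Menten form $\wj Kn/(K+n)$.

Other adaptation curves are available as well. Let $A_0$ be continuous on $[0,\infty)$ with a finite limit at infinity. By the Weierstrass theorem, $A_0(n)$ is uniformly approximated by $p(n/(1+n))$ for real polynomials $p$. For each such $p$, the function $G=i\gamma_0-p(Q/(1+Q))$ satisfies (H) and \eqref{CR} once $\gamma_0$ is large enough.

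In \cite{CC}, the tonic state of a single population loses stability through Hopf bifurcations, which were found numerically. The exact model has this transition too. Take \eqref{sat} with
\begin{equation}\label{par}
\begin{gathered}
b=0,\quad \wj=\pi a,\quad K=\frac1{\pi a},\quad \gamma_0=\frac34,\quad \Delta=\frac14,\\
\alpha=I=0,\quad \tau_s=1,\quad \gs\sj=\pi,\quad \bar\eta=\frac32-e_r .
\end{gathered}
\end{equation}

\begin{proposition}
With the parameters \eqref{par}, system \eqref{mf} has an equilibrium with $r=1/\pi$ and $\av v=0$. For every sufficiently small $a>0$, it loses stability in a Hopf bifurcation as $e_r$ increases through a value $3+O(a)$. The period at onset is $8\pi\sqrt{2/a}\,(1+o(1))$ as $a\to0$.
\end{proposition}

\begin{proof}
In the variables $\zeta=\av v+i\pi r$, $u=\pi a\hat Q$ and $j=\gs s$, the system is
\[
\zeta'=\zeta^2+\bar\eta+i+j(e_r-\zeta)-\frac u{1+u},\qquad
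u'=a(-i\zeta-u),\qquad j'=-j+\im\zeta .
\]
It has the equilibrium $(\zeta,u,j)=(i,1,1)$. Consider a perturbation proportional to $e^{\lambda t}$, with components $(z_1,z_2,z_3)$ in $(\re\zeta,\im\zeta,j)$. Eliminating $u$ gives
\[
(\lambda+1)z_1+\Omega z_2=e_rz_3,\qquad
(\lambda+1)z_2-\Omega z_1=-z_3,\qquad
(\lambda+1)z_3=z_2,
\]
where $\Omega=2+a/(4(\lambda+a))$. The characteristic polynomial, of degree five, is $(\lambda+a)^2E$, with
\[
E=(\lambda+1)\big[(\lambda+1)^2+\Omega^2+1\big]-e_r\Omega .
\]

Put $a=\varepsilon^2$ and $e_r=3+\varepsilon p$, with $|p|\le1$. As $\varepsilon\to0$, the implicit function theorem locates all five roots.
\begin{itemize}
\item For $\lambda$ of order one, $E\to\lambda(\lambda^2+3\lambda+8)$. This gives two roots with real part near $-3/2$.
\item For $\lambda=a\ell$, we have $E\to(\Omega-1)(\Omega-2)$, where $\Omega=2+1/(4(\ell+1))$. This gives one root with $\ell$ near $-5/4$.
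\item For $\lambda=\varepsilon\nu$, we have $E/\varepsilon=8\nu+1/(4\nu)-2p+O(\varepsilon)$. This gives the pair $\nu=(p\pm i\sqrt{2-p^2})/8+O(\varepsilon)$, analytic in $(p,\varepsilon)$.
\end{itemize}
The last pair crosses the imaginary axis transversally at some $p=O(\varepsilon)$, with frequency $\sqrt{a/32}\,(1+o(1))$. The other three roots stay in the left half-plane. The Hopf theorem \cite{GH} now gives a branch of periodic orbits.
\end{proof}

By Theorem~\ref{thm:main}, each of these orbits is the thermodynamic limit of a network in which every neuron adapts to its own activity. The oscillation is caused by the adaptation variables. If $u$ is frozen, the eigenvalue that crosses at $e_r=3$ is real.

\section{EXTENSION TO SEVERAL TIME SCALES AND POPULATIONS}\label{sec:ext}

Consider finitely many populations, indexed by $m$, whose sizes tend to infinity. Let a neuron of population $m$ carry $d_m$ pairs $(n_j,q_j)$, with decay rates $a_{m,j}>0$. Let it receive the synaptic current $\sum_lg_{ml}s_l(e_l-v)$, where $g_{ml}\ge0$ and $s_l$ is driven by population $l$. Suppose that $G_m=-A_m+i\Gamma_m$ is bounded, Lipschitz and holomorphic in $(Q_1,\dots,Q_{d_m})$ on a product of right half-planes, with $\Gamma_m\ge\gamma>0$. Then Theorems~\ref{thm:main} and~\ref{thm:attr} hold with the system
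\begin{align*}
\zeta_m'&=\zeta_m(\zeta_m-\alpha_m)+\bar\eta_m+i\Delta_m+I_m
+G_m(\hat Q_{m,1},\dots,\hat Q_{m,d_m})+\sum_lg_{ml}s_l(e_l-\zeta_m),\\
\hat Q_{m,j}'&=-a_{m,j}\hat Q_{m,j}-i\zeta_m/\pi,\\
s_m'&=-s_m/\tau_{s,m}+s_{\mathrm{jump},m}\im\zeta_m/\pi .
\end{align*}
It has $2d_m+3$ real variables per population.

The proofs need three changes. In Lemma~\ref{lem:flow}(b), each $\hat Q_j$ has its own regular variable $\hat Q_j-\frac i\pi\log\hat\xi$. In Lemma~\ref{lem:mom}(a), $e_r$ is replaced by $\max_le_l$. In Theorem~\ref{thm:attr}, the product has $d_m+1$ discs. The weighted derivative bound in (H) is needed only for Theorem~\ref{thm:conv}, which we claim only for one pair of adaptation variables.

\section{DISCUSSION}\label{sec:disc}

A neuron can adapt to its own spikes and still belong to a network with an exact finite-dimensional mean-field description. Within the class (H), Theorems~\ref{thm:main} and~\ref{thm:conv} identify all neurons for which the Lorentzian ansatz closes on the mean adaptation variables. The derivation does not use the assumptions $\langle w|\eta\rangle\gg\wj$ and $\langle w|v,\eta\rangle=\langle w|\eta\rangle$ of \cite{CC}. It relies on the following ones.

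\medskip
1. \emph{The Cauchy--Riemann condition.} This is a structural relation between the current and the noise, and it is not generic. Adaptation currents do carry their own noise \cite{Schwalger}, but we do not suggest that real channels obey \eqref{CR}.

The relation also has a quantitative cost. Since $G$ maps the right half-plane into the upper half-plane, the Schwarz--Pick lemma gives $|G'(Q)|\le\im G(Q)/\re Q$. In real terms,
\begin{equation}\label{SP}
\Gamma\ \ge\ n\sqrt{(\partial_nA)^2+\pi^2(\partial_qA)^2}.
\end{equation}
By Theorem~\ref{thm:conv}, no model in the class (H) with an exact closure of this type can violate \eqref{SP}. Strong adaptation with weak noise is therefore outside the theory. Likewise, a constant noise intensity forces a constant current.

\medskip
2. \emph{A bounded current.} The conjugate of the linear Izhikevich current is $\gamma_0+\wj q/\pi-\pi ab\,n$. It changes sign when $\wj\ne0$, so it cannot be a noise intensity. Saturation removes this difficulty. A bounded current that satisfies \eqref{CR} and depends only on $n$ is constant, so some dependence on the filtered voltage is unavoidable. Our results do not make the equations of \cite{CC} exact for the noiseless Izhikevich network.

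\medskip
3. \emph{A symmetric reset at infinity.} The filtered voltage diverges logarithmically at a spike, as the Izhikevich recovery variable does \cite{Touboul}. In Lemma~\ref{lem:flow}(b), this divergence and the jump of $n$ are the two parts of one complex logarithm. We make no claim for finite thresholds.

\medskip
4. \emph{Lorentzian heterogeneity.} Proposition~\ref{prop:dual} holds for every distribution of $\eta$. The Lorentzian is used to replace the average over $\eta$ by one complex value. Finite mixtures of Lorentzians are covered by section~\ref{sec:ext}.

\medskip
5. \emph{The thermodynamic limit.} Theorem~\ref{thm:main} concerns bounded time intervals and gives no rate in $N$. It determines the listed observables, not the full joint law of $(v,n,q)$. It applies to every solution of the network, so uniqueness for \eqref{net} is neither needed nor claimed.

\medskip
Earlier exact models avoid individual feedback by sharing the adaptation variable across the population or by driving it with the input \cite{Gast,Ferrara,PCM}. In \eqref{mf}, individual feedback leaves a definite trace: adaptation enters the equation for $r$, through $\Gamma$, as well as the equation for $\av v$. It remains open whether some other finite set of macroscopic variables can be exact for noisy adapting neurons that violate \eqref{SP}.

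\appendix

\section{Passage through a spike}\label{app:path}

We prove Lemma~\ref{lem:path}. With $\tilde y=y-Zx$, system \eqref{lin} becomes
\[
x'=-y,\qquad \tilde y'=(Z-c)y+(\eta+J)x,\qquad y=\tilde y+Zx .
\]
This is a linear ordinary differential equation with locally bounded coefficients, and it defines \eqref{lin} for any path $Z$. Its solution $(x,\tilde y)$ is unique and continuous, and it never equals $(0,0)$.

On a bounded interval there is therefore a $\rho>0$ with the following property: wherever $|x|\le\rho$, we have $|y|\ge\rho$, and $y$ has the sign of $\tilde y$. So $x$ crosses zero monotonically, at speed at least $\rho$. Its zeros are finite in number and $\log|x|$ is integrable. The voltage $v=-x'/x$ tends to $+\infty$ before a zero and to $-\infty$ after it.

At a zero of $x$, the function $y$ is continuous and nonzero. Near it, $\xi=-x/y$ and
\[
\Lambda-\frac i\pi\log\xi=S+\mathbf 1_{\{\xi<0\}}+\frac i\pi\log|y| .
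\]
The jumps of the first two terms cancel. By \eqref{Lam}, $Q-\Lambda$ is continuous. This proves (a).

For (b), Skorokhod convergence implies locally bounded convergence almost everywhere. The coefficients of the linear equation thus converge in $L^1_{\mathrm{loc}}$, and $(x,\tilde y)$ converges locally uniformly. The constant $\rho$ can be chosen uniformly along the sequence. Each zero of the limit is then approximated by exactly one zero, there are eventually no others, and the functions $\log|x|$ are uniformly integrable. The assertions follow from \eqref{Lam} and $v=\tilde y/x+Z$. \qed

\section{The thermodynamic limit}\label{app:limit}

We prove Theorem~\ref{thm:main} by the martingale method for propagation of chaos \cite{Sznitman}. We use two standard facts from \cite{JS}: Aldous's tightness criterion (Theorem VI.4.5), and the identification of the drift and jump compensator of a process from the martingales associated with its complex exponentials (Theorem II.2.42).

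\medskip
\emph{Tightness.} Let $s^N$ be the synaptic variable, let $\bar S^N=N^{-1}\sum_kS_k$, and let $m^N$ be the empirical law of the triples $(\eta_k,v_k(0),Z_k)$. The functions $A$ and $\Gamma$ are bounded. Splitting the jumps at size $\varepsilon$ therefore gives
\[
\mathbb P\Big(\sup_{u\le h}|Z_k(\sigma+u)-Z_k(\sigma)|>\varepsilon\Big)\le Ch/\varepsilon
\]
for all bounded stopping times $\sigma$. Hence the laws of the $Z_k$ are tight, uniformly in $k$ and $N$, and their limits have no fixed times of discontinuity. The random measures $m^N$ are tight because their means are.

By Lemma~\ref{lem:mom}(a),
\begin{equation}\label{ui}
\E S_k(T)^{3/2}\le C_T\,\E(1+|\eta_k|)^{3/4}<\infty .
\end{equation}
So the supremum and total variation of $s^N$ on $[0,T]$ have bounded expectation, and $s^N$ is tight in $L^1_{\mathrm{loc}}$. Pass to a subsequence and use Skorokhod's representation, so that $(m^N,s^N)\to(m,s)$ almost surely. The limit $s$ is nonnegative and locally bounded. Under $m$, the pair $(\eta,v(0))$ has the prescribed product law, by the law of large numbers.

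\medskip
\emph{The limit is a driven neuron.} Given $(\eta,v(0),Z)$ and $s$, compute $Q$ from \eqref{lin} and \eqref{Lam}. For real $p$, put
\[
M_p(t)=e^{ipZ(t)}+\int_0^te^{ipZ}\big(ipA+|p|\Gamma\big)\,du .
\]
Let $t'<t$, and let $\psi$ be a bounded continuous function of $\eta$, $v(0)$ and finitely many values of $Z$ up to time $t'$. Set $\Psi_s=(M_p(t)-M_p(t'))\psi$.

In the network, the $M_p$ of different neurons are martingales that are bounded on bounded intervals. They are orthogonal, because the $L_k$ have no common jumps. Hence
\[
\E\Big|\int\Psi_{s^N}\,dm^N\Big|^2=O(1/N).
\]
By Lemma~\ref{lem:path}(b), we may pass to the limit and obtain $\int\Psi_s\,dm=0$ almost surely. Use a countable determining family of $p,t',t,\psi$. It follows that, for almost every realization of $(m,s)$, every $M_p$ is a martingale under $m$.

Thus, under $m$, the process $Z$ has drift $-A$, no Gaussian part, and jump compensator $\Gamma\,dz\,dt/(\pi z^2)$. Since $\Gamma\ge\gamma$, the process $L=\int\Gamma^{-1}(dZ+A\,dt)$ is a standard Cauchy process. So $m$ is the law of a neuron driven by the fixed function $s$.

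\medskip
\emph{Identification.} Proposition~\ref{prop:het} applies under $m$. In particular, there is almost surely no spike at a given time $t$. By Lemma~\ref{lem:path}(b), the empirical law of $(v_k(t),Q_k(t),S_k(t))$ converges to the corresponding law under $m$. Together with \eqref{ui}, this gives $\bar S^N(t)\to\int_0^tr\,du$ in probability, where $r$ comes from \eqref{cx} with input $s$.

These functions are nondecreasing and the limit is continuous, so the convergence is locally uniform. After integration by parts in the exponential filters, the same is true of $s^N$ and $N^{-1}\sum_kn_k$. In particular, $s'=-s/\tau_s+\sj r$.

The limit therefore solves \eqref{mf} for all $t\ge0$, with $\av n>0$. The vector field of \eqref{mf} is locally Lipschitz there, so this solution is unique. It is consequently deterministic and independent of the subsequence. With \eqref{het}, this proves (a) and (b).

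\medskip
\emph{Existence for finite $N$.} In \eqref{netv}, replace $Q_k(t)$ and $s(t)$ by their values at time $\max(t-h,0)$. On each successive interval of length $h$, the integrands defining $Z_k$ are already known, and Lemma~\ref{lem:path}(a) constructs the solution.

The tightness estimates above hold uniformly in $h$, because they use only the bounds on $A$ and $\Gamma$ and the sign of $s$. Let $h\to0$ along a subsequence for which the initial data, the $\eta_k$, the $Z_k$ and $s$ converge jointly in law. By Lemma~\ref{lem:path}(b), the spike counts and the delayed variables converge at almost every time. The limit thus satisfies \eqref{nets}, and for all $p\in\R^N$ the process
\[
e^{i\sum_kp_kZ_k(t)}+\int_0^te^{i\sum_kp_kZ_k}\sum_k\big(ip_kA(n_k,q_k)+|p_k|\Gamma(n_k,q_k)\big)\,du
\]
is a martingale. As before, the processes $L_k=\int\Gamma^{-1}(dZ_k+A\,dt)$ are independent standard Cauchy processes, and the limit solves \eqref{net}. \qed

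\end{document}
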